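\documentclass[11pt,oneside,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\Sweep}{\mathrm{SWEEP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\wcol}{wcol}
\DeclareMathOperator{\WReach}{WReach}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\pred}{pred}

\title{\textbf{$k$-hop graph neural networks and expansion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-hop graph neural network (GNN) updates a node by sweeping once through its breadth-first rings, from the outside in.
Given enough hops, it identifies connectivity and bipartiteness.
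We ask whether it also sees how far a graph is from being disconnected or bipartite.
We show that it does not, even on graphs of bounded degree.
For every $\varepsilon>0$, we construct $n$-node expanders, far from bipartite, which no number of hops and layers distinguishes from nearly disconnected, nearly bipartite graphs of treewidth at most $n^{\varepsilon}$.
We then prove that $n^{\varepsilon}$ is the right scale: with $O(\log n)$ hops, the model distinguishes bounded-degree expanders from all graphs of treewidth $n^{o(1)}$.
Constant numbers of hops and layers separate large expanders from bounded-degree planar graphs by a constant margin.
The positive results rest on the fact that a single sweep can certify the existence of a small hub labeling.
\end{abstract}

\section{Introduction}

Whether a network is connected is often less important than how well it is connected.
A graph whose two halves are joined by a few edges behaves very differently from an expander under clustering, diffusion or routing.
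The usual measure of this difference is the second smallest eigenvalue of the Laplacian.
The smallest eigenvalue of the signless Laplacian plays the same role for bipartiteness.

Standard graph neural networks (GNNs) are bounded by the Weisfeiler--Lehman (WL) test~\cite{morris,xu}, and cannot even tell whether these eigenvalues vanish.
Following the property testing viewpoint of Kriege \textit{et al.}~\cite{kriege}, Nikolentzos, Dasoulas and Vazirgiannis~\cite{ndv} designed the $k$-hop GNN to repair this defect.
Their model passes messages across and within the rings of nodes at distance $k,k-1,\ldots,1$ from a root, and it identifies connectivity and bipartiteness once $k$ is large enough.
It is natural to ask how much of the two eigenvalues it sees beyond their vanishing.

Later work has studied related models.
Networks that aggregate nodes by shortest path distance~\cite{abboud,feng} are captured by the SPD-WL test, which identifies cut edges but not cut vertices~\cite{zhang} and is bounded by spectral invariant networks~\cite{zzm}.
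Running the WL test to convergence with each node marked in turn determines the Laplacian spectrum~\cite{rattan}.
The single sweep lies between these two procedures, and to our knowledge its sensitivity to expansion has not been studied.
The familiar way to defeat distances is to add a universal node, for instance to a long cycle and to two short ones (cf.~\cite{zhang}).
This is of no help here: it needs unbounded degree, and it gives both graphs a constant spectral gap.

\textbf{Present Work.}
We determine the scale at which $k$-hop GNNs stop seeing expansion in graphs of bounded degree.
We prove the following:
\begin{itemize}
\item For every $\varepsilon>0$, there are expanders, far from bipartite, which receive the same representation as graphs of treewidth at most $n^\varepsilon$ that fall into two equal bipartite halves when at most $n^\varepsilon$ nodes are deleted. This holds for all numbers of hops and layers, and also for SPD-WL (Theorem~\ref{thm:limit}).
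\item The bound $n^\varepsilon$ cannot be replaced by $n^{o(1)}$. A graph that $O(\log n)$ hops fail to distinguish from an expander has treewidth $n^{\Omega(1)}$ (Theorem~\ref{thm:tw}).
\item For suitable constant numbers of hops and layers, a graph whose representation is merely close to that of a minor-free graph can be cut into pieces of bounded size by deleting a small fraction of its edges (Theorem~\ref{thm:minor}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and describes the model.
Section~\ref{sec:limit} constructs the indistinguishable pairs, and Section~\ref{sec:positive} gives the positive results.
Section~\ref{sec:conclusion} lists what remains open, and the Appendix contains two deferred proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Graphs are finite, simple and unlabeled, and $n$ denotes the number of nodes.
We write $\mathcal{N}(v)$ for the set of neighbors of $v$, and $R_i(v)$ for the ring of nodes at distance exactly $i$ from $v$.
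A \textit{geodesic} is a shortest path, $\ms{\cdot}$ denotes a multiset, and $\tw(G)$ is the treewidth of $G$.
If all degrees are at most $\Delta\ge2$, then at most $\Delta^{r+1}$ walks of length at most $r$ start at any node, so a ball of radius $r$ has at most $\Delta^{r+1}$ nodes.

For $f:V(G)\to\mathbb{R}$, let $\mathcal{E}^{\pm}(f)=\sum_{uv\in E(G)}(f(u)\pm f(v))^2$, and define
\[
\lambda(G)=\min_{f\ne0,\ \sum_v f(v)=0}\frac{\mathcal{E}^-(f)}{\|f\|^2},
\qquad
q(G)=\min_{f\neq0}\frac{\mathcal{E}^+(f)}{\|f\|^2}.
\]
A graph is connected if and only if $\lambda>0$, and a connected graph is bipartite if and only if $q=0$.
More quantitatively, one must delete at least $\lambda n/4$ edges to leave no component with more than $n/2$ nodes, and at least $qn/4$ edges to leave a bipartite graph.
A family of \textit{expanders} has bounded degree and $\lambda$ bounded away from $0$.

We also use the weak coloring numbers of Kierstead and Yang~\cite{ky}.
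Given a linear order on the nodes, let $\WReach_r(v)$ be the set of nodes $z$ such that $z$ is the least node of some path of length at most $r$ from $v$ to $z$.
In particular, $v\in\WReach_r(v)$.
Then $\wcol_r(G)$ is the minimum over all orders of $\max_v|\WReach_r(v)|$.
Two known bounds are
\begin{align}
\wcol_r(G)&\le(\tw(G)+1)(1+\log_2n),\label{eq:tw}\\
\wcol_r(G)&\le\tbinom{r+h-2}{h-2}(h-3)(2r+1)\quad\text{if $G$ has no $K_h$ minor, $h\ge4$.}\label{eq:minor}
\end{align}
The first follows by recursively placing balanced separators first in the order~\cite{bghk}.
The second is due to van den Heuvel \textit{et al.}~\cite[Theorem~1.4]{heuvel}.

\subsection{$k$-hop Graph Neural Networks}

We describe the architecture of~\cite{ndv} in its most expressive form, in which each UPDATE module keeps its entire input.
Let $c$ be a coloring of the nodes and let $v$ be a root.
For $i=k,\ldots,1$, all nodes $u\in R_i(v)$ perform an update across rings, and then, simultaneously, an update within their ring:
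\[
y_u=\bigl(c(u),\ms{x_w: w\in\mathcal{N}(u)\cap R_{i+1}(v)}\bigr),\qquad
x_u=\bigl(y_u,\ms{y_w: w\in\mathcal{N}(u)\cap R_i(v)}\bigr).
\]
The first multiset is taken to be empty when $i=k$.
The root receives the color
\[
\Sweep_k(c)(v)=\bigl(c(v),\ms{x_u:u\in\mathcal{N}(v)}\bigr),
\]
and the inner values $x_u,y_u$ are discarded.
Let $c^{(0)}$ be constant and let $c^{(t+1)}=\Sweep_k(c^{(t)})$.
Note that $c^{(t+1)}(v)$ determines $c^{(t)}(v)$ and the multiset of the colors $c^{(t)}$ of the neighbors of $v$.

\begin{definition}
We write $G\equiv_kH$ if, for every $t$, the graphs $G$ and $H$ have the same multiset of colors $c^{(t)}$.
\end{definition}

The state of $v$ after $t$ layers of any $k$-hop GNN is a function of $c^{(t)}(v)$, and injective modules lose no information (see~\cite[Lemma~2]{ndv} and~\cite{xu}).
Hence, $G\equiv_kH$ holds exactly when no $k$-hop GNN distinguishes $G$ from $H$.

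\section{Limitations of the $k$-hop GNN Model}\label{sec:limit}

We build graphs whose expansion depends on how a binary tree is permuted along the cycles of a base graph.
These cycles will be much longer than the diameter, which hides the permutations from the sweep.

Let $B$ be a connected graph, and let $A$ be obtained from $B$ by adding edges.
Let $\mathcal{T}$ be the rooted tree of binary strings of length at most $p$, in which the children of $s$ are $s0$ and $s1$.

\begin{definition}
A \textit{twist} $\sigma$ assigns to each ordered pair $(b,b')$ of adjacent nodes of $B$ an automorphism $\sigma_{bb'}$ of the rooted tree $\mathcal{T}$, with $\sigma_{b'b}=\sigma_{bb'}^{-1}$.
The graph $X_\sigma$ has node set $V(B)\times V(\mathcal{T})$ and three kinds of edges:
\begin{itemize}
\item top edges $(b,\emptyset)(b',\emptyset)$ for $bb'\in E(A)$;
\item vertical edges $(b,s)(b,s')$ for $ss'\in E(\mathcal{T})$;
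\item horizontal edges $(b,s)(b',\sigma_{bb'}(s))$ for $bb'\in E(B)$ and $s\ne\emptyset$.
\end{itemize}
The node $(b,s)$ lies over $b$, belongs to \textit{tier} $|s|$, and has \textit{position} $(b,|s|)$.
\end{definition}

Every $X_\sigma$ is connected and has diameter at most $a=\diam(A)+2p$.

\begin{lemma}\label{lem:twist}
If the girth of $B$ exceeds $6a+1$, then $X_\sigma\equiv_kX_\tau$ for all twists $\sigma,\tau$ and all $k$.
\end{lemma}
\begin{proof}
Take a root in $X_\sigma$ and a root in $X_\tau$ with the same position $(b_0,i_0)$.
Put $\rho(b)=\dist_B(b_0,b)$.
By the girth assumption, $Z=\{b:\rho(b)\le3a\}$ induces a tree in $B$.
Renaming each node $(b,s)$ as $(b,g_b(s))$, where the $g_b$ are automorphisms of $\mathcal{T}$, preserves positions and replaces $\sigma_{bb'}$ by $g_{b'}\sigma_{bb'}g_b^{-1}$.
We choose $g_{b_0}$ first and then proceed outwards along $Z$, in each graph separately.
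We may thus assume that both roots are the same node $v$, and that $\sigma$ and $\tau$ are the identity on every edge inside $Z$.

We first compare distances from $v$.
In either graph, the shortest walk from $v$ to $(b,s)$ that meets tier $0$ has length
\begin{equation}\label{eq:top}
i_0+\dist_A(b_0,b)+|s|.
\end{equation}
Indeed, such a walk uses at least $i_0+|s|$ vertical edges, its other edges project to a walk in $A$, and the bound is attained by moving inside tier $0$.
A geodesic from $v$ that avoids tier $0$ has length at most $a$.
It therefore lies over $\{b:\rho(b)\le a\}$ and is a path in both graphs.
It follows that $\dist(v,\cdot)$ is the same function in the two graphs, and that it is given by~\eqref{eq:top} whenever $\rho(b)>a$.

In each graph, let $\varphi_0(u)$ consist of the position of $u$ and $\dist(v,u)$, and let
\[
\varphi_{i+1}(u)=\bigl(\varphi_i(u),\ms{\varphi_i(w):w\in\mathcal{N}(u)}\bigr).
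\]
We prove two claims by induction on $i$.

(a) \textit{Within each graph, if $\rho(b)>a+i$, then $\varphi_i(b,s)$ depends only on the position $(b,|s|)$.}
For $i=0$, this follows from~\eqref{eq:top}.
In tier $0$ there is nothing to prove, since each position contains one node.
In any other tier, nodes with the same position have the same multiset of neighboring positions, and all of these lie over $b$ or over neighbors of $b$ in $B$.
This gives the induction step.

(b) \textit{For $i\le2a$, the function $\varphi_i$ is the same in the two graphs.}
We have shown this for $i=0$.
Suppose it holds for some $i<2a$.
The neighbors of $(b,s)$ in the two graphs differ only in that $(b',\sigma_{bb'}(s))$ is replaced by $(b',\tau_{bb'}(s))$, for edges $bb'$ not inside $Z$.
For such an edge, $\rho(b')\ge3a>a+i$.
By (a), the two nodes have the same value of $\varphi_i$, which proves the claim for $i+1$.

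Now let $c$ be a function of the position alone.
We may assume $k\le a$, since all further rings are empty.
By downward induction on $i$, for $u\in R_i(v)$ the value $y_u$ is determined by $\varphi_{2(k-i)}(u)$, and $x_u$ by $\varphi_{2(k-i)+1}(u)$.
Hence, $\Sweep_k(c)(v)$ is determined by $\varphi_{2k}(v)$, and by (b) it is the same in the two graphs.
Since the twists and the roots were arbitrary, $\Sweep_k(c)$ is again a function of the position alone, independent of the twist.
By induction, so is every $c^{(t)}$.
Each position $(b,i)$ contains $2^i$ nodes in both graphs, and the lemma follows.
\end{proof}

To choose the twists, we use two known results on adjacency eigenvalues.
Lubotzky, Phillips and Sarnak~\cite{lps} showed that if $d-1\equiv1\pmod4$ is prime, then for infinitely many $N$ there is a $d$-regular graph on $N$ nodes with girth at least $\frac23\log_{d-1}N$, all of whose eigenvalues except the largest have absolute value at most $2\sqrt{d-1}$.
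A \textit{$2$-lift} of a graph replaces each node by two nodes and each edge by a perfect matching between the corresponding pairs.
Its spectrum contains that of the original graph.
Bilu and Linial~\cite[Theorem~3.1]{bl} showed that every $d$-regular graph has a $2$-lift whose remaining eigenvalues have absolute value $O(\sqrt{d\log^3d})$.
We fix an admissible $d$ for which both eigenvalue bounds are at most $d/2$.

\begin{theorem}\label{thm:limit}
There are absolute constants $\Delta_0$ and $c_0>0$ with the following property.
For every $\varepsilon\in(0,1)$ and infinitely many $n$, there are connected graphs $G$ and $H$ with $n$ nodes and maximum degree at most $\Delta_0$ such that
\begin{enumerate}
\setlength\itemsep{0cm}
\item $G\equiv_kH$ for every $k$;
\item $\tw(G)\le n^\varepsilon$, and deleting at most $n^\varepsilon$ nodes from $G$ leaves the disjoint union of two isomorphic bipartite graphs, so that $\lambda(G),q(G)=O(n^{\varepsilon-1})$;
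\item $\lambda(H),q(H)\ge c_0\varepsilon^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F_0$ be one of the graphs of~\cite{lps}, with $N$ nodes and girth at least $g\log_2N$, where $g>0$ depends only on $d$.
Let $L$ be the least odd integer with $L\ge56/(g\varepsilon)$, and put $p=\lceil(2/\varepsilon)\log_2N\rceil$.
We obtain $B$ from $F_0$ by replacing every edge by a path of length $L$.
It has $n_B\le dLN$ nodes, and we take $N$ so large that $4n_B\le N^2$.
We obtain $A$ by adding to $B$ the edges of a binary tree on $V(B)$ of depth at most $\log_2n_B$.

Every $X_\sigma$ now has maximum degree at most $\Delta_0=d+5$.
It has $n\ge2^p\ge N^{2/\varepsilon}$ nodes, so $4n_B\le n^\varepsilon$.
Moreover, $a\le2\log_2n_B+2p\le(9/\varepsilon)\log_2N$, while $B$ has girth at least $(56/\varepsilon)\log_2N>6a+1$.
By Lemma~\ref{lem:twist}, any two twists satisfy the first statement.

Let $G=X_\tau$, where every $\tau_{bb'}$ flips the first bit of each nonempty string.
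The sets $V(B)\times\{0s,1s\}$ with $|s|<p$, together with tier $0$, partition $G$ into parts of size at most $2n_B$.
Contracting the parts gives a tree.
Taking each part together with its parent as a bag shows that $\tw(G)<4n_B$.
Next, delete the $3n_B$ nodes of tiers $0$ and $1$.
Every remaining edge preserves the second bit $s_2$ and changes the parity of $s_1+|s|$.
This leaves two bipartite halves, which are exchanged by flipping $s_2$.
Test functions equal to $0$ on the deleted nodes, and to $(-1)^{s_2}$ or $(-1)^{s_1+|s|}$ elsewhere, give the bounds on $\lambda(G)$ and $q(G)$.

To define $H$, let $F_1,\ldots,F_p$ be successive $2$-lifts of $F_0$ given by~\cite{bl}.
All eigenvalues of $F_p$ except the largest lie in $[-d/2,d/2]$.
Write $V(F_i)=V(F_0)\times\{0,1\}^i$, where each lift appends one bit.
The matchings that lie over an edge of $F_0$ in $F_1,\ldots,F_p$ together define an automorphism of $\mathcal{T}$.
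Let $\sigma$ place this automorphism on one edge of the corresponding path of $B$, and the identity on the other edges.
In $H=X_\sigma$, tier $p$ is then $F_p$ with every edge replaced by a path of length $L$.

Fix a sign and a function $f$ on $V(H)$, and write $\mathcal{E}=\mathcal{E}^\pm(f)$.
For the minus sign, we start with $\sum_vf(v)=0$ and add a constant so that $f$ sums to zero on $V(F_p)$.
This preserves $\mathcal{E}$ and does not decrease $\|f\|$.
Consider a path $u_0,\ldots,u_L$ that replaces an edge of $F_p$.
Since $L$ is odd, $f(u_0)\pm f(u_L)$ is a signed sum of the $L$ terms $f(u_{i-1})\pm f(u_i)$.
The eigenvalue bound and the Cauchy--Schwarz inequality give
\[
\frac d2\sum_{u\in V(F_p)}f(u)^2\le\sum_{uu'\in E(F_p)}\bigl(f(u)\pm f(u')\bigr)^2\le L\mathcal{E}.
\]
Each interior node of the path satisfies $f(u_j)^2\le2f(u_0)^2+2L\sum_i(f(u_{i-1})\pm f(u_i))^2$.
Hence, the restriction $f_p$ of $f$ to tier $p$ satisfies
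\[
\|f_p\|^2\le(1+2dL)\,\frac{2L}{d}\,\mathcal{E}+2L^2\mathcal{E}\le9L^2\mathcal{E}.
\]
Let $f_{<p}$ be the restriction of $f$ to the other tiers.
Every node $u$ of these tiers has two children $w$, and $|f(u)|\le|f(w)|+|f(u)\pm f(w)|$.
The triangle inequality for vectors indexed by the vertical edges gives $\sqrt2\,\|f_{<p}\|\le\|f\|+\sqrt{\mathcal{E}}$.
Therefore,
\[
\|f\|\le\|f_{<p}\|+\|f_p\|\le\frac{\|f\|}{\sqrt2}+4L\sqrt{\mathcal{E}},
\]
so $\|f\|\le14L\sqrt{\mathcal{E}}$.
Since $L=O(1/\varepsilon)$, the third statement follows.
\end{proof}

In particular, the model cannot approximate $\lambda$ or $q$ within a factor $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.
The same pairs defeat SPD-WL, which recolors $v$ by the multiset of all pairs $(\dist(v,u),c(u))$.
Indeed, the comparison of distances in Lemma~\ref{lem:twist} shows that this update also maps functions of the position to functions of the position, independently of the twist.

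\section{Separating Expanders with $k$-hop GNNs}\label{sec:positive}

We now show that the treewidth in Theorem~\ref{thm:limit} cannot be subpolynomial.
That theorem tells us that small separators do not pass from a graph to an equivalent graph.
We will pass a weaker structure instead, which is still incompatible with expansion.
Throughout this section, $1\le r<k$, all graphs have maximum degree at most $\Delta$ for some $\Delta\ge3$, and $Q=\Delta^{r+1}$.

\subsection{Weighted Geodesics}

The sweep meets a node once for each geodesic leading to it.
To correct for this multiplicity, we split a unit of mass evenly at each branching, as in the definition of load in network science~\cite{goh}.
Let $\pred_u(v)$ be the number of neighbors of $v$ that are closer to $u$ than $v$ is.
A geodesic $P=(u=v_0,v_1,\ldots,v_\ell)$ has \textit{weight}
\[
\wt(P)=\prod_{i=1}^{\ell}\frac1{\pred_u(v_i)}.
\]
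We need two properties of these weights.
\begin{itemize}
\item[(W1)] The geodesics from $u$ to a node $v$ of the same component have total weight $1$.
Indeed, $\wt(P)$ is the probability of tracing $P$ backwards when we start at $v$ and repeatedly move to a uniformly random neighbor closer to $u$.
\item[(W2)] If a node $z$ splits $P$ into an initial part $P_1$ and a final part $P_2$, then $\wt(P)\le\wt(P_1)\wt(P_2)$.
Indeed, if $v_i$ comes after $z$, then each neighbor of $v_i$ closer to $z$ is also closer to $u$, so $\pred_u(v_i)\ge\pred_z(v_i)$.
\end{itemize}

A \textit{ranking at layer $t\ge1$} assigns a positive integer to every possible color $c^{(t)}$, and thereby a rank to every node of every graph.
For $\ell\le r$, let $m_W(u,\ell)$ be the total weight of the geodesics of length at most $\ell$ that start at $u$ and contain only nodes of rank at most $W$.
It is $0$ when $\ell<0$.
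We put
\[
\mu(u)=m_{\rank(u)}(u,r).
\]
By (W1), we have $0\le\mu(u)\le Q$.

\begin{lemma}\label{lem:weights}
For a fixed ranking at layer $t$, the numbers $m_W(u,\ell)$ and $\mu(u)$ are determined by $c^{(t+1)}(u)$, independently of the graph that contains $u$.
\end{lemma}
\begin{proof}
By following only the multisets of the updates across rings, we find in $c^{(t+1)}(u)$ each geodesic $(u,v_1,\ldots,v_\ell)$ with $\ell\le r$ exactly once, together with the values $x_{v_i}$.
The value $x_{v_i}$ contains $c^{(t)}(v_i)$, which gives the rank of $v_i$ and, since $t\geq1$, its degree.
Since $i<k$, it also gives the numbers of neighbors of $v_i$ in $R_{i+1}(u)$ and in $R_i(u)$.
Subtracting these from the degree leaves $\pred_u(v_i)$.
\end{proof}

\subsection{Covers}

An \textit{$r$-cover} of a graph assigns to each node $u$ a set $C_u$ of nodes within distance $r$ of $u$, so that any two nodes at distance at most $r$, possibly equal, lie in a common set.
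Its \textit{cost} is the mean of $|C_u|$.
This is a hub labeling~\cite{cohen} for nearby pairs, in which we do not insist that the hub lie on a geodesic.
The next lemma uses the canonical construction of hierarchical hub labelings~\cite{abraham}.
A different way to obtain hubs from shortest path trees is given in~\cite{kv}.

\begin{lemma}\label{lem:cover}
For every ranking, every graph has an $r$-cover with $|C_u|\le\mu(u)$ for all $u$.
\end{lemma}
\begin{proof}
Let $C_u$ consist of the nodes $v$ within distance $r$ of $u$ such that no geodesic from $u$ to $v$ contains a node of rank greater than $\rank(u)$.
By (W1), each such $v$ contributes $1$ to $\mu(u)$.
Given $v$ and $w$ at distance at most $r$, let $u$ have the greatest rank among all nodes on geodesics between them.
Every geodesic from $v$ to $u$, or from $u$ to $w$, extends to a geodesic from $v$ to $w$.
Hence, $v,w\in C_u$.
\end{proof}

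It remains to find a good ranking.
An order that witnesses $\wcol_r(G)$ cannot be used directly, since it may treat nodes of the same color very differently.
The main step is to average it over the color classes, at a cost that is subexponential in $r$ whenever $\wcol_r(G)$ is.

\begin{lemma}\label{lem:rank}
There is a number $t_0$, depending only on $\Delta$ and $r$, with the following property.
For every graph $G$ with $D=\wcol_r(G)$ and every integer $1\le j\le r$, there is a ranking at some layer $t\le t_0$ for which the mean of $\mu$ over $V(G)$ is at most $9D^{r/j+2}\Delta^j$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Expressive Power}

\begin{theorem}\label{thm:tw}
Let $G\equiv_kH$ be graphs with $n$ nodes and maximum degree at most $\Delta$, and suppose that $\lambda(H)\ge\gamma>0$.
Put $\beta=\gamma^2/(32\Delta^2\ln\Delta)$.
Then
\begin{enumerate}
\setlength\itemsep{0cm}
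\item $\wcol_r(G)\ge\frac13e^{\beta r}$ whenever $1\le r<k$ and $\Delta^{2r+1}\le n$;
\item $\tw(G)\ge n^{\beta/(3\ln\Delta)}$ if $k\ge\frac12\log_\Delta n$ and $n$ is large enough in terms of $\gamma$ and $\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal{L}$ be the Laplacian of $H$.
Its eigenvalues lie in $[0,2\Delta]$, so $\alpha=\gamma/(2\Delta)$ is at most $1$.
Put $D=\wcol_r(G)$ and $j=\lceil\alpha r/(2\ln\Delta)\rceil\le r$, and take the ranking of Lemma~\ref{lem:rank}.
By Lemma~\ref{lem:weights}, $\mu$ has the same mean in $G$ and in $H$.
By Lemma~\ref{lem:cover}, $H$ has an $r$-cover of cost at most $9D^{r/j+2}\Delta^j$.

The matrix $\Pi=I-\mathcal{L}/(2\Delta)$ is symmetric and stochastic, and all its eigenvalues except the largest lie in $[0,e^{-\alpha}]$.
The entries of $\Pi^r$ are nonnegative, sum to $n$, and vanish on pairs at distance greater than $r$.
Also, $|C_u|/n\le\Delta^{-r}\le e^{-\alpha r}$.
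Therefore,
\[
n\le\sum_u\mathbf{1}_{C_u}^{\top}\Pi^r\mathbf{1}_{C_u}
\le\sum_u|C_u|\Bigl(\frac{|C_u|}{n}+e^{-\alpha r}\Bigr)
\le18\,e^{-\alpha r}D^{r/j+2}\Delta^j\,n.
\]
Our choice of $j$ gives $18\Delta^j\le18\Delta e^{\alpha r/2}\le\Delta^4e^{\alpha r/2}$ and $r/j+2\le(4\ln\Delta)/\alpha$.
Hence, $D^{(4\ln\Delta)/\alpha}\ge e^{\alpha r/2}\Delta^{-4}$.
As $\beta=\alpha^2/(8\ln\Delta)$, this says that $D\ge e^{\beta r-\alpha}\ge\frac13e^{\beta r}$.

For the second statement, take $r=\lfloor\frac12(\log_\Delta n-1)\rfloor$.
Then $\wcol_r(G)=\Omega(n^{\beta/(2\ln\Delta)})$, and~\eqref{eq:tw} completes the proof.
\end{proof}

For minor-free graphs, a network of fixed size suffices, and the representations need only be close.
Let $\nu_{k,T}(G)$ be the distribution of $c^{(T)}(v)$ for a uniformly random node $v$.
Since degrees are bounded, there are finitely many colors, and $\nu_{k,T}$ is the output of a $k$-hop GNN with one-hot final states and a mean readout.

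\begin{theorem}\label{thm:minor}
For all $\Delta\ge3$, $h\ge4$ and $\eta\in(0,1)$, there are $k$, $T$ and $\delta>0$ with the following property.
Let $G$ and $H$ have maximum degree at most $\Delta$, and suppose that $G$ has no $K_h$ minor.
If $\nu_{k,T}(G)$ and $\nu_{k,T}(H)$ are within total variation distance $\delta$, then one can delete at most $\eta|V(H)|$ edges of $H$ so that every component has at most $\Delta^{2k}$ nodes.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Taking $h=5$ and $\eta<\gamma/4$, we find that one fixed $k$-hop GNN keeps all large graphs with $\lambda\ge\gamma$ at distance more than $\delta$ from all planar graphs, under the given degree bound.
A standard GNN does not even distinguish a $3$-regular expander from a $3$-regular planar graph of the same size~\cite[Lemma~1]{ndv}.
The analogue of Theorem~\ref{thm:minor} for the distribution of the isomorphism types of balls is due to Schramm~\cite{schramm} and to Benjamini, Schramm and Shapira~\cite{bss}.
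The sweep does not determine these types, as Theorem~\ref{thm:limit} shows, so our hypothesis is weaker.

\section{Conclusion}\label{sec:conclusion}

The $k$-hop GNN identifies connectivity and bipartiteness, but it does not measure either of them, whatever its radius and depth.
It can confuse bounded-degree expanders with graphs of treewidth $n^\varepsilon$ for every $\varepsilon>0$, and it cannot confuse them with graphs of treewidth $n^{o(1)}$.
We have not determined how the best exponent depends on the spectral gap $\gamma$.
For degree $\Delta_0$ and small $\gamma$, our bounds place it between $\Omega(\gamma^2)$ and $O(\sqrt\gamma)$.
We also do not know whether Theorem~\ref{thm:minor} extends from minor-free graphs to all hyperfinite families.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:rank}}

\paragraph*{Choice of the ranking}
Fix an order on $V(G)$ with $|\WReach_r(v)|\le D$ for all $v$, and let
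\[
\load(z)=\bigl|\{v:z\in\WReach_r(v)\}\bigr|.
\]
Then $1\le\load(z)\le Q$, and the mean load is at most $D$.
Let $\omega_t(z)$ be the mean load of the nodes of $G$ that have the same color $c^{(t)}$ as $z$.
Each coloring refines the previous one.
Hence, the functions $\omega_{t+r}-\omega_t$ for $t=r,2r,3r,\ldots$ are mutually orthogonal, and their mean squares sum to at most $Q^2$.
Put
\[
\zeta=Q^{-2}(4Q)^{-r-1},\qquad t_0=r\lceil Q^2/\zeta\rceil,
\]
and choose one of these $t\le t_0$ for which the mean square is at most $\zeta$.

Call $z$ \textit{unstable} if $\omega_{t+r}(z)>2\omega_t(z)$, and \textit{stable} otherwise.
Since $\omega_t\ge1$, at most a fraction $\zeta$ of the nodes are unstable.
Define $\rank(z)=\lceil\omega_t(z)\rceil$, and give rank $1$ to the colors that do not occur in $G$.
All ranks lie in $\{1,\ldots,Q\}$, and the mean rank in $G$ is at most $2D$.

\paragraph*{A recursion}
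Fix $W\in\{1,\ldots,Q\}$ and put $M=4\Delta^jW$.
Call $z$ \textit{heavy} if $\rank(z)\le W$ and $\load(z)>M$.
For $i\ge0$, let $\ell_i=\min\{r,ij-1\}$, and call $u$ \textit{$i$-bad} if $m_W(u,\ell_i)>D^iM$.
No node is $0$-bad.

We claim that, for $i\ge1$, every $i$-bad node is at distance less than $j$ from a heavy node or at distance at most $r$ from an $(i-1)$-bad node.
Suppose that $u$ satisfies neither condition.
Group the geodesics counted by $m_W(u,\ell_i)$ according to their least node $z$ in the fixed order.
Since $z\in\WReach_r(u)$, there are at most $D$ groups.

If $\load(z)\le M$, the geodesics of the group have at most $M$ different final nodes, because each final node $v$ has $z\in\WReach_r(v)$.
By (W1), the group has weight at most $M$.
Otherwise $z$ is heavy, and so $\dist(u,z)\ge j$.
Splitting each geodesic at $z$ and using (W2) and (W1), the group has weight at most
\[
m_W(z,\ell_i-j)\le m_W(z,\ell_{i-1})\le D^{i-1}M,
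\]
where the last step holds because $z$ is not $(i-1)$-bad.
Summing over the groups shows that $u$ is not $i$-bad, which proves the claim.

\paragraph*{Counting the bad nodes}
Let $S$ be the set of $i$-bad nodes, and let $b_i=|S|/n$.
By Lemma~\ref{lem:weights}, $S$ is a union of color classes of $c^{(t+1)}$.
Consider the walks of length less than $j$ that start in $S$.
There are at most $\Delta^j|S|$ of them.
Each layer records the previous colors of the neighbors.
Hence, the number of these walks that end at a given node $z$ is determined by $c^{(t+j)}(z)$, and therefore by $c^{(t+r)}(z)$.

Rank and stability are constant on each class of $c^{(t+r)}$.
A stable class that contains a heavy node has mean load at most $2W$.
By Markov's inequality, heavy nodes form at most a fraction $2W/M=\Delta^{-j}/2$ of this class.
It follows that at most $|S|/2$ of the walks end at a node that is both stable and heavy.

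By the claim, at least half of the nodes of $S$ are therefore within distance $r$ of a node that is unstable or $(i-1)$-bad.
This gives $b_i\le2Q(\zeta+b_{i-1})$, and by induction $b_i\le(4Q)^i\zeta$.

Finally, take $i=\lfloor r/j\rfloor+1\le r+1$, so that $\ell_i=r$, and take the union of the sets of $i$-bad nodes over the $Q$ values of $W$.
It contains at most a fraction $Q(4Q)^{r+1}\zeta=1/Q$ of the nodes.
Since $\mu\le Q$, these nodes contribute at most $1$ to the mean of $\mu$.
Every other node satisfies $\mu(u)\le4D^{r/j+1}\Delta^j\rank(u)$.
The mean of $\mu$ is thus at most $8D^{r/j+2}\Delta^j+1\le9D^{r/j+2}\Delta^j$.\qed

\subsection*{Proof of Theorem~\ref{thm:minor}}

Let $D_r$ be the right-hand side of~\eqref{eq:minor}, and put
\[
j=\lceil\sqrt r\,\rceil,\qquad
\Lambda=10D_r^{\,r/j+2}\Delta^j,\qquad
\theta=\frac{\eta}{2\Delta},\qquad
\xi=1-(\theta/\Lambda)^{1/r}.
\]
Since $\ln\Lambda=O(\sqrt r\ln r)$, we have $\xi\to0$ as $r\to\infty$.
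Fix $r$ with $2\Delta\sqrt\xi\le\eta/2$, and let $k=r+1$, $T=t_0+1$ and $\delta=1/Q$.

Take the ranking that Lemma~\ref{lem:rank} gives for $G$.
By Lemma~\ref{lem:weights}, $\mu$ is a function of $c^{(T)}$ with values in $[0,Q]$, so its means in $G$ and $H$ differ by at most $1$.
By Lemma~\ref{lem:cover}, $H$ has an $r$-cover of cost at most $\Lambda$.

Write $n=|V(H)|$, and let $X\subseteq V(H)$ with $|X|\ge\theta n$.
Let $\Pi=I-\mathcal{L}/(2\Delta)$, where $\mathcal{L}$ is now the Laplacian of the induced subgraph $H[X]$.
As in the proof of Theorem~\ref{thm:tw}, we have $|X|\le\sum_u\mathbf{1}_{C_u\cap X}^\top\Pi^r\mathbf{1}_{C_u\cap X}$.
Since $\sum_u|C_u|\le\Lambda|X|/\theta$, some nonempty set $C=C_u\cap X$ satisfies
\[
\mathbf{1}_C^\top\Pi^r\mathbf{1}_C\ge(\theta/\Lambda)|C|=(1-\xi)^r|C|.
\]
All walks counted on the left stay in the set $Y$ of nodes of $X$ within distance $2r$ of $u$ in $H$.
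Hence, the principal submatrix of $\Pi$ on $Y$ has a nonnegative eigenvector $f$ with eigenvalue at least $1-\xi$.
Extended by zero to $X$, it satisfies $\mathcal{E}^-(f)\le2\Delta\xi\|f\|^2$ in $H[X]$.

We finish with the usual argument for Cheeger's inequality.
For $s>0$, let $Y_s=\{v:f(v)^2>s\}$, and let $e_s$ be the number of edges between $Y_s$ and $X\setminus Y_s$.
Then
\[
\int_0^\infty e_s\,ds=\sum_{vw\in E(H[X])}\bigl|f(v)^2-f(w)^2\bigr|
\le\sqrt{\mathcal{E}^-(f)\,\mathcal{E}^+(f)}
\le2\Delta\sqrt\xi\,\|f\|^2
\le\frac\eta2\int_0^\infty|Y_s|\,ds.
\]
So some nonempty $Y_s$ has $e_s\le\eta|Y_s|/2$, and it satisfies $|Y_s|\le|Y|\le\Delta^{2r+1}\le\Delta^{2k}$.

Starting from $X=V(H)$, we repeatedly cut off such a set until fewer than $\theta n$ nodes remain, and then we delete all edges among the remaining nodes.
In total, at most $\eta n/2+\Delta\theta n=\eta n$ edges are deleted.\qed

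\end{document}
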